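\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\clip}{clip}

\title{The Exact Feed-Forward Threshold in Transformer Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strong a feed-forward layer must be to drive the tokens of a transformer to a prescribed point $x_0$ of the sphere $\S^{d-1}$, $d\geq3$. Any amplitude above the operator norm of the value matrix $V$ was known to bring the tokens close to $x_0$, and this bound was known to be sharp for a special $V$. We identify the threshold for every choice of attention matrices, target and context length. Above it, one feed-forward control, chosen independently of the input, makes almost every input converge to $x_0$. Below it, even controls that see the input fail on an open set. With two or more tokens, the threshold is strictly less than $\op V$ unless $x_0$ is a top singular vector with $Vx_0\perp x_0$. For Gaussian $V$ in high dimension and a fixed target, it equals the length of the tangential part of $Vx_0$, which is asymptotically $\frac12\op V$.
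\end{abstract}

\section{Introduction}

A transformer~\citep{vaswani} alternates self-attention, which couples the tokens, with feed-forward layers, which act on each token separately. Treating depth as time turns the forward pass into a system of interacting particles~\citep{sander,glpr}. Much of the resulting theory describes clustering under attention alone. We ask how large the feed-forward term has to be in order to decide where the tokens go.

We use the feed-forward self-attention model of \citet{mau}, a form of the model in \citet{glpr}. Tokens $x_1,\dots,x_n\in\S^{d-1}$ evolve by
\begin{equation}\label{FSA}\tag{FSA}
\dot x_i=\underbrace{\P_{x_i}\Big(V\sum_{j=1}^n p_{ij}x_j\Big)}_{\text{self-attention }F_i(X)}
+\underbrace{\P_{x_i}\Big(\sum_{j=1}^{\ell}w_j(t)\,\sigma\big(a_j(t)x_i+b_j(t)\big)\Big)}_{\text{feed-forward layer }u_{x_i}(t)},
\qquad
p_{ij}=\frac{e^{\beta\ip{x_i}{Ax_j}}}{\sum_l e^{\beta\ip{x_i}{Ax_l}}}.
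\end{equation}
Here $\P_x=I-xx^\top$, the matrices $A,V,w_j,a_j$ are $d\times d$, $b_j\in\R^d$, and $\sigma$ acts on each coordinate. As in \citet{mau}, each of the $\ell$ summands is called a \emph{neuron}, so a neuron consists of $d$ scalar units. The \emph{amplitude} of the layer is $\sup_{t,x}\|u_x(t)\|$. Configurations $X=(x_1,\dots,x_n)$ lie in $M_n=(\S^{d-1})^n$, with the distance $\|X-Y\|_\infty=\max_i\|x_i-y_i\|$. We write $\mathbf z=(z,\dots,z)$ for consensus at $z$, and
\[
m_i=\sum_jp_{ij}x_j,\qquad B=|\beta|\op A,\qquad B_\epsilon(x_0)=\{x\in\S^{d-1}:\tfrac12\|x-x_0\|^2\leq\epsilon\}.
\]

The closest earlier result is Theorem~1.1 of \citet{mau}. For each $\epsilon>0$ and $k>\op V$, they construct a one-neuron layer of amplitude $k$, with an unbounded activation, under which almost every input eventually stays in $B_\epsilon(x_0)$. They also show that for $V=J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ no amplitude below $\op V$ gives convergence to $x_0$. They leave open when weaker controls suffice.

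Other studies of the feed-forward term have different aims. \citet{adu} and \citet{grr} prove controllability results in which the attention parameters are controls too. \citet{alvarez} describe stationary measures, and \citet{isobe} show that a trained feed-forward term can move tokens out of a cluster. \citet{agazzi} prove that random feed-forward layers, scaled to act as a common noise that is strong enough relative to attention, synchronize tokens at a random point. \citet{haider} steer one given density to another with least quadratic effort in a noisy mean-field model. To our knowledge, the least amplitude that works for a given $A$, $V$ and $x_0$ has not been determined.

The answer involves two numbers. A \emph{path} is a Lipschitz map $\gamma:[0,T]\to M_n$ of any finite duration, and its cost is $\cost(\gamma)=\operatorname{ess\,sup}_t\|\dot\gamma(t)-F(\gamma(t))\|_\infty$. Define
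\begin{equation}\label{eq:kappa}
h=\|\P_{x_0}Vx_0\|,\qquad
\rho_n=\sup_{X\in M_n}\ \inf_{\gamma:\,X\to\mathbf x_0}\cost(\gamma),\qquad
\kappa_n=\max\{h,\rho_n\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\geq3$ and $k>0$, and let $A,V,\beta$ and $x_0\in\S^{d-1}$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item There is a one-neuron feed-forward layer of amplitude at most $k$, with a bounded $1$-Lipschitz activation, such that for every $n$ with $\kappa_n<k$ and almost every initial condition in $M_n$,
\[
\lim_{t\to\infty}x_i(t)=x_0\qquad\text{for all }i.
\]
\item If $k<\kappa_n$, there are $\epsilon>0$ and a nonempty open set of initial conditions in $M_n$ from which no layer of amplitude at most $k$ keeps all tokens in $B_\epsilon(x_0)$ for all large $t$. This holds for any width and activation, even if the layer depends on the initial condition.
\end{enumerate}
\end{theorem}

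The second theorem compares $\kappa_n$ with $\op V$ and evaluates it in natural cases.

\begin{theorem}\label{thm:values}
Let $d\geq3$.
\begin{enumerate}[label=(\alph*)]
\item For all $A,V,\beta,x_0$ and all $n\geq2$,
\[
\rho_n\leq\Big(1-\frac{e^{-2B}}{4800(1+B)^2}\Big)\op V .
\]
In particular, $\kappa_n<\op V$ if and only if $h<\op V$.
\item If $\dim(\ker V\cap\ker V^\top)\geq2$, as happens when $\operatorname{rank}V\leq d/2-1$, then $\rho_n\leq\frac12\op V$ for all $A,\beta,x_0,n$. If $V$ is positive semidefinite of rank one, then $\kappa_n=\rho_n=\frac12\op V$ for all $A,\beta,x_0,n$.
\item Let $V$ have independent $\mathcal N(0,1/d)$ entries. For every $k_0\in(0,1)$ there is $c>0$ such that, with probability tending to one as $d\to\infty$, we have $\rho_n\leq k_0$ simultaneously for all $A,\beta,x_0,n$ with $\min\{\log n,B\}\leq cd$. If $x_0$ is independent of $V$, then in this range $\kappa_n=h$ with probability tending to one, and $h/\op V\to\frac12$ in probability.
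\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} and part (a) answer the question of \citet{mau} for $d\geq3$ and $n\geq2$. An amplitude below $\op V$ suffices exactly when $h<\op V$, and then one layer serves all these context lengths. The equality $h=\op V$ means that $\|Vx_0\|=\op V$ and $Vx_0\perp x_0$. Since $h^2$ is a polynomial in $x_0$, it holds either on a null set of targets or for all of them. In the second case $V$ is skew-symmetric and a multiple of an isometry. So, up to scaling and an orthogonal change of basis, $J$ is the only nonzero matrix for which $\op V$ is the threshold at a typical target.

Part (b) applies to heads that factor through a low-dimensional space, as attention heads usually do. Part (c) concerns the Gaussian model that \citet{mau} simulate. There, gathering the tokens costs almost nothing, and the threshold is the cost of holding them at $x_0$. Remarks~\ref{rem:relu} and~\ref{rem:rate} give a ReLU version and an exponential rate.

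\section{A Control-Theoretic Perspective on the Threshold}\label{sec:control}

The two numbers in~\eqref{eq:kappa} describe a controller who observes the input and pushes each token separately. Such a controller needs amplitude $\rho_n$ to reach $\mathbf x_0$ from everywhere, and amplitude $h$ to stay there. Paths of bounded cost are the usual trajectories of a flow under bounded perturbations; see \citet{ck}. A feed-forward layer has less freedom, because it applies one field to all tokens of all inputs. Theorem~\ref{thm:main} says that this restriction does not raise the threshold.

We first record some estimates. Each logit $\beta\ip{x_i}{Ax_j}$ is $2B$-Lipschitz on $M_n$, softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$, and $\op{\P_x-\P_y}\leq2\|x-y\|$. Hence, for every $n$,
\begin{equation}\label{eq:lip}
\|F(X)\|_\infty\leq\op V,\qquad \|F(X)-F(Y)\|_\infty\leq(3+4B)\op V\|X-Y\|_\infty .
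\end{equation}
For fixed vectors $v_i$ of norm at most $k$, the map $X\mapsto(F_i(X)+\P_{x_i}v_i)_i$ therefore has Lipschitz constant at most $L_0:=(3+4B)\op V+2k$. Also, $F_i(X)=F_j(X)$ whenever $x_i=x_j$. Differential inequalities for norms and maxima are understood in the sense of right Dini derivatives.

\begin{lemma}\label{lem:paths}
Let $\gamma:[0,T]\to M_n$ be a path, and put $C_0=2+8(1+B)\op V$.
\begin{enumerate}[label=(\alph*)]
\item The reversed path has, for the value matrix $-V$, the same cost as $\gamma$ has for $V$.
\item If $\|F\|_\infty\leq c$ along $\gamma$ and $c'>c$, then a reparametrization of $\gamma$ has cost less than $c'$.
\item If $T\geq1$ and $\|Y-\gamma(T)\|_\infty\leq\delta$, then some path from $\gamma(0)$ to $Y$ has cost at most $\cost(\gamma)+C_0\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $F$ is linear in $V$. For (b), run $\gamma$ slowly. For (c), choose skew-symmetric matrices $\Omega_i$ with $e^{\Omega_i}\gamma_i(T)=y_i$ and $\op{\Omega_i}\leq2\delta$. Set $R_i(t)=e^{t\Omega_i/T}$ and $\tilde\gamma_i=R_i\gamma_i$. Then
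\[
\dot{\tilde\gamma}_i-F_i(\tilde\gamma)=R_i\big(\dot\gamma_i-F_i(\gamma)\big)+\dot R_i\gamma_i+(R_i-I)F_i(\gamma)+\big(F_i(\gamma)-F_i(\tilde\gamma)\big).
\]
Both $\dot R_i$ and $R_i-I$ have norm at most $2\delta$, so~\eqref{eq:lip} gives the claim.
\end{proof}

Our control will be $u_x(t)=\P_xG(t,x)$ with $\|G\|\leq k$. It is assembled from a sequence of pieces, each used on a bounded time interval. On each piece, every coordinate of $G$ has the form
\begin{equation}\label{eq:piece}
G_j(t,x)=g_j(\ip{a^j}{x}-ct),\qquad a^j\in\R^d,\quad c\in\R,
\end{equation}
where $g_j$ is a continuous piecewise linear function from a compact interval to $[-k,k]$.

Any such $G$ is realized exactly by one neuron. Stretch each of the countably many functions $g_j$ horizontally until it is $1$-Lipschitz, and translate them onto consecutive intervals separated by gaps of length $2k$. Interpolate linearly in the gaps and extend by a constant to the left. This defines a bounded $1$-Lipschitz activation $\sigma$. Now take $w=I$, and let the $j$th row of $a(t)$ and the $j$th entry of $b(t)$ select the appropriate copy of $g_j$. Storing countably many functions in one activation is a device of \citet{mp}.

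\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\textbf{Construction of a synchronizing control.}

The control runs in rounds. Each round brings a fixed share of the remaining inputs near the target, without releasing those brought there earlier. This resembles the greedy construction of reset words for finite automata~\citep{eppstein}. The main difficulty is to keep the share fixed, although earlier rounds may have pushed some tokens of an input extremely close together.

If $V=0$, the constant field $G=kx_0$ attracts every token except one at $-x_0$. So assume that $V\neq0$ and that $\kappa_n<k$ for some $n$. In particular $h<k$. Set
\[
\eta=\frac{k-h}{2},\qquad \Lambda=2(L_0+1),\qquad r=\min\Big\{1,\frac{\eta}{\Lambda\sqrt d}\Big\}.
\]
Call $z\in\S^{d-1}$ an \emph{anchor} if $\|z-x_0\|<r$, $\|\P_zVz\|\leq k-\eta$, and the matrix $\P_zV$ is nonzero. The last condition excludes at most two points, so there are anchors arbitrarily near $x_0$. For an anchor $z$, put
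\[
b_z=-\P_zVz,\qquad U_z=\{X\in M_n:\|X-\mathbf z\|_\infty<r\}.
\]
Then $\mathbf x_0\in U_z$, and $\mathbf z$ is an equilibrium under the constant field $G=b_z$.

We use two kinds of pieces. The \emph{trap} at $z$ is
\[
G(x)=b_z-\Lambda\clip_r(x-z),
\]
where $\clip_r$ truncates each coordinate to $[-r,r]$. It has the form~\eqref{eq:piece} and norm at most $k$. Suppose that $D=\|X-\mathbf z\|_\infty<r$ and that $\|x_i-z\|=D$. No truncation occurs, and $\|\P_{x_i}(x_i-z)\|^2=D^2(1-D^2/4)\geq\frac34D^2$. Thus
\[
\tfrac12\tfrac{d}{dt}\|x_i-z\|^2\leq L_0D^2-\tfrac34\Lambda D^2\leq-D^2 .
\]
So under the trap, for any number of tokens,
\begin{equation}\label{eq:trap}
D(t)\leq e^{-t}D(0)\qquad\text{if }D(0)<r.
\end{equation}

A \emph{ridge field} is $G(t,x)=g(\ip ax-ct)$, where the profile $g$ is continuous and piecewise linear with values in the closed ball of radius $k$ in $\R^d$. An \emph{$L$-maneuver} is a finite succession of ridge fields, of total duration at most $L$, such that $G(t,x)=b_z$ whenever $\|x-z\|\leq1/L$. By Gr\"onwall's inequality, during an $L$-maneuver and for any number of tokens,
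\begin{equation}\label{eq:protect}
D(t)\leq e^{L_0L}D(0)\qquad\text{if }D(0)<e^{-L_0L}/L .
\end{equation}
This bound does not depend on how steep the field is away from $z$.

\begin{lemma}\label{lem:share}
Let $z$ be an anchor and let $\rho_n<k$. There are $\alpha\in(0,1)$ and $L<\infty$ with the following property. For every finite absolutely continuous measure $\mu$ on $M_n$, the flow map $\Phi$ of some $L$-maneuver satisfies $\mu(\Phi^{-1}U_z)\geq\alpha\mu(M_n)$.
\end{lemma}

\begin{proof}
For Borel sets $W,W'\subset M_n$, write $W\rightsquigarrow W'$ if there are $\alpha>0$ and $L$ such that, for every finite absolutely continuous $\mu$ concentrated on $W$, some $L$-maneuver has $\mu(\Phi^{-1}W')\geq\alpha\mu(W)$. Flow maps are bi-Lipschitz and so preserve absolute continuity. Hence $\rightsquigarrow$ is transitive. It passes to subsets of $W$. It also passes to finite unions of sets $W$, by treating the set of largest mass.

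Call $Y\in M_n$ \emph{good} if it has an open neighborhood $W$ with $W\rightsquigarrow U_z$. Every compact set $K$ of good points satisfies $K\rightsquigarrow U_z$, so it is enough to show that all points are good. Points of $U_z$ are good. By continuity, so is any point that some maneuver carries to a good point.

\medskip
\emph{Step 1: following a path.} Suppose that no token of $Y$ is at $z$. Suppose also that some path from $Y$ to $\mathbf x_0$ of cost less than $k$ keeps together the tokens that coincide in $Y$. We show that $Y$ is good.

Mollify the controls $\dot\gamma_i-F_i(\gamma)$ to obtain smooth functions $\tilde v_i$, and solve $\dot x_i=F_i(X)+\P_{x_i}\tilde v_i$ from $Y$. For a fine enough mollification this gives a smooth path of cost less than $k$ that ends in $U_z$. It keeps equal tokens together, so we may view it as a path in $M_{n'}$, where $n'$ is the number of distinct tokens of $Y$.

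In $M_{n'}$, the set where two coordinates agree or one equals $z$ is a finite union of closed submanifolds of codimension $d-1\geq2$. It does not contain the starting point. By transversality, an arbitrarily $C^1$-small perturbation with the same start avoids it. Call the new path $\gamma:[0,T]\to M_n$. It ends in $U_z$, and its controls $v_i=\dot\gamma_i-F_i(\gamma)$ are continuous with norm less than $k$.

By compactness there is $\varrho>0$ such that, for each $t$, some unit vector $a$ projects the $n'+1$ distinct points $\gamma_i(t),z$ to numbers at least $3\varrho$ apart. Divide $[0,T]$ into intervals $[t_l,t_{l+1})$ of length $\tau$. On each, use the vector $a$ for time $t_l$, the speed $c=0$, and a profile with the following plateaus: $v_i(t_l)$ within $\varrho$ of $\ip a{\gamma_i(t_l)}$, and $b_z$ within $\varrho$ of $\ip az$. Make the profile affine between plateaus and constant beyond them. This defines a maneuver.

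For small $\tau$, token $i$ receives the control $\P_{x_i}v_i(t_l)$ as long as $\|X(t)-\gamma(t)\|_\infty\leq\varrho/2$. During that time,
\[
\|X(t)-\gamma(t)\|_\infty\leq e^{L_0T}\,T\,\omega(\tau)\qquad\text{if }X(0)=Y,
\]
where $\omega$ is a common modulus of continuity of the $v_i$. For small $\tau$ this bound persists up to time $T$ and gives $X(T)\in U_z$.

\medskip
\emph{Step 2: separating nearly equal tokens.} We show that every $Y$ with no token at $z$ is good, by downward induction on its number of distinct tokens. If all $n$ are distinct, Step~1 applies because $\rho_n<k$. Otherwise, relabel so that $y_1=y_2=y$. The plan is to cut a neighborhood of $y$ into thin moving slabs, to confine each token to its slab, and to push the slabs sideways with random signs.

Since $d\geq3$, there are orthonormal vectors $e,f$ orthogonal to $y$. Since $\ip y{y-z}>0$, one of $a=e$ and $a=e+y$ satisfies $\ip ay\neq\ip az$. Fix this $a$, note that $\P_ya=e$, and put $c=\ip a{F_1(Y)}$. Choose disjoint compact intervals $I_y$ and $I_z$ centered at $\ip ay$ and $\ip az$.

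Call the intervals $[j-\frac13,j+\frac13]$, $j\in\mathbb Z$, \emph{cells}. Given signs $\xi_j=\pm1$, define $\phi(s)=-3(s-j)$ and $\psi(s)=\xi_j$ on the $j$th cell, and interpolate linearly between cells. For $\varepsilon>0$ and $\theta\in[0,1]$, take the profile
\[
g(s)=\tfrac k2\big[\phi(s/\varepsilon+\theta)\,e+\psi(s/\varepsilon+\theta)\,f\big]\quad\text{on }I_y,
\qquad g=b_z\quad\text{on }I_z,
\]
affine between these intervals and constant beyond them. Apply the field $g(\ip ax-ct)$ for a time $\tau$, to initial conditions in $W=\{X:\|X-Y\|_\infty<k\tau/8\}$.

All speeds are at most $\op V+k$, so $\|X(t)-Y\|_\infty\leq C\tau$ with $C=\op V+2k$. Put $s_i=\ip a{x_i}-ct$. For small $\tau$ and $i=1,2$ we have $s_i\in I_y$, and
\begin{equation}\label{eq:slabs}
\dot s_i=\tfrac k2\phi(s_i/\varepsilon+\theta)+O(\tau),\qquad
\tfrac{d}{dt}\ip f{x_i}=\ip f{F_1(Y)}+\tfrac k2\psi(s_i/\varepsilon+\theta)+O(\tau).
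\end{equation}
The errors come only from $F_i(X)-F_1(Y)$ and $\P_{x_i}-\P_y$, so they are uniform in $\varepsilon,\theta,\xi$. Fix $\tau$ so small that three conditions hold:
\begin{itemize}
\item the errors in~\eqref{eq:slabs} are at most $k/4$;
\item $2C\tau$ is less than the distance between any two distinct points among $y_1,\dots,y_n,z$;
\item $\ip ax-ct\in I_z$ for $t\leq\tau$ and all $x$ in a fixed neighborhood of $z$.
\end{itemize}
By the last condition, all these fields are $L$-maneuvers for one $L$ independent of $\varepsilon,\theta,\xi$.

The function $\phi$ equals $1$ at the left end of a cell and $-1$ at the right end. By~\eqref{eq:slabs}, if $s_i/\varepsilon+\theta$ starts in a cell, it stays there. Suppose that token~1 starts in a cell of sign $+1$ and token~2 in a cell of sign $-1$. Then $\frac d{dt}\ip f{x_1-x_2}\geq k/2$, while initially $\|x_1-x_2\|<k\tau/4$. So $X(\tau)$ lies in
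\[
K=\{X:\|X-Y\|_\infty\leq C\tau,\ \|x_1-x_2\|\geq k\tau/4\}.
\]
Each point of this compact set has no token at $z$ and more distinct tokens than $Y$. By induction, $K\rightsquigarrow U_z$.

Now let $\mu$ be finite, absolutely continuous and concentrated on $W$. The set $\{\ip a{x_1-x_2}=0\}$ is null, so for some $\varepsilon>0$ at least half of $\mu$ satisfies $|\ip a{x_1-x_2}|>\varepsilon$. Choose $\theta$ and the $\xi_j$ independently and uniformly. For a configuration in that half, both tokens start in cells with probability at least $1/3$. These cells are different, so their signs are $+1$ and $-1$, in that order, with conditional probability $1/4$. By Fubini's theorem, some choice of $\theta,\xi$ sends mass at least $\mu(W)/24$ into $K$. Hence $W\rightsquigarrow K\rightsquigarrow U_z$.

\medskip
\emph{Step 3: moving tokens off the anchor.} It remains to treat $Y\neq\mathbf z$ with a token at $z$. Say $y_1=z$ and $y_2=y\neq z$. A maneuver cannot change the field at $z$, so we move token~1 through its attention to token~2.

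Choose a vector $a$ that projects the distinct tokens of $Y$ to distinct numbers. For $\|v\|<k$, take a profile with plateau $v$ around $\ip ay$ and plateau $b_z$ around the other projections. Use it with parameter $v$ on $[0,\tau)$ and with parameter $v'$ on $[\tau,2\tau]$. For small $\tau$, uniformly in $v,v'$, every token stays on its plateau, and no token that starts away from $z$ reaches $z$. The tokens that start at $z$ move together. So if $x_1(t)\neq z$ for some $v,v'$ and some $t\leq2\tau$, stopping at time $t$ gives a configuration covered by Step~2, and $Y$ is good.

Suppose instead that $x_1\equiv z$ for all $v,v'$. Then $0=\dot x_1=\P_zV(m_1-z)$, that is,
\[
\sum_jH(x_j(t))=0,\qquad H(x):=e^{\beta\ip z{Ax}}\,\P_zV(x-z).
\]
Take the right derivative at $t=\tau$. Its part depending on $v'$ is a positive integer multiple of $DH(x_2(\tau))\P_{x_2(\tau)}v'$. So the differential of $H$ along the sphere vanishes at $x_2(\tau)$, for every $v$.

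By the variational equation, the derivative of $v\mapsto x_2(\tau)$ at $v=0$ is $\tau\P_y+O(\tau^2)$. It has rank $d-1$ for small $\tau$, so the points $x_2(\tau)$ fill an open subset of the sphere. Since $H$ is real analytic, it is constant on the sphere, with value $H(z)=0$. Thus $\P_zVx=\P_zVz$ for every unit vector $x$. Comparing $x$ with $-x$ gives $\P_zV=0$, which is impossible for an anchor.
\end{proof}

We now assemble the control. Let $n_1,n_2,\dots$ list every $n$ with $\kappa_n<k$ infinitely often. Put $\epsilon_N=r4^{-N}$, and choose anchors $z_N$ with $\|z_N-x_0\|\leq\epsilon_N$. Let $\alpha_N,L_N$ be the constants of Lemma~\ref{lem:share} for $z_N$ and $n_N$, and set
\[
\delta_N=\min\{\epsilon_N,1/L_N\}\,e^{-L_0L_N}.
\]
Stage $N$ consists of $R_N+1$ rounds, where $(1-\alpha_N)^{R_N}\leq1/N$. A round applies the trap at $z_N$ for the time $\log(r/\delta_N)\geq\log4$, and then an $L_N$-maneuver with anchor $z_N$. The rounds fill the time axis.

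Call an input, of any length, \emph{captured} once its trajectory lies in $U_{z_N}$ at the start of a round of some stage $N$. By~\eqref{eq:trap}, the trap then brings it closer than $\delta_N$ to $\mathbf z_N$. By~\eqref{eq:protect}, it stays within $\epsilon_N$ of $\mathbf z_N$ during the maneuver. The same argument applies in each later round of the stage. Stage $N+1$ begins with the trajectory within $3\epsilon_N<r$ of $\mathbf z_{N+1}$, and it stays that close throughout the stage. By induction, every captured input converges to $\mathbf x_0$, whichever maneuvers are chosen.

To choose the maneuver in a round of stage $N$, restrict normalized volume on $M_{n_N}$ to the inputs not yet captured. Push this measure forward to the end of the round's trap, and apply Lemma~\ref{lem:share}. At the start of the next round of the stage, the uncaptured volume has been multiplied by at most $1-\alpha_N$. So it is at most $1/N$ after stage $N$. Every relevant $n$ occurs in infinitely many stages, and hence the inputs of length $n$ that are never captured form a null set. All pieces have the form~\eqref{eq:piece}, so one neuron realizes the control. This proves (i).

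\medskip
\noindent\textbf{Failure of every control below the threshold.}

Every trajectory of a layer of amplitude at most $k$ has cost at most $k$. Suppose first that $k<h$. Here we adapt the argument of \citet{mau} for $V=J$. Put $e=\P_{x_0}Vx_0/h$, so that $\ip{F_1(\mathbf x_0)}e=h$. For small $\epsilon$ we have $\ip{F_1(X)}e\geq(h+k)/2$ on $B_\epsilon(x_0)^n$. While a trajectory is in this set, $\frac d{dt}\ip{x_1}e\geq(h-k)/2$. So no trajectory stays there forever.

Now suppose that $k<\rho_n$. There are $X\in M_n$ and $\delta>0$ such that every path from $X$ to $\mathbf x_0$ costs more than $k+C_0\delta$. Let $X'$ be the position at time $1$ of the uncontrolled trajectory from $X$. By Lemma~\ref{lem:paths}(c), each $Y$ with $\|Y-X'\|_\infty<\delta$ is reached from $X$ at cost at most $C_0\delta$. If a trajectory of cost at most $k$ from such a $Y$ came within $\delta$ of $\mathbf x_0$ at a time $t\geq1$, the same lemma would join $Y$ to $\mathbf x_0$ at cost at most $k+C_0\delta$. The cost of a concatenation is the larger of the two costs, so this contradicts the choice of $X$. Thus (ii) holds with $\epsilon=\delta^2/2$. \hfill\qed

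\begin{remark}[ReLU layers]\label{rem:relu}
A ridge field whose profile has $N$ breakpoints, and is constant beyond them, is a sum of $N+1$ scalar ReLU units. The trap is a sum of $2d+1$ such units. So the same control is realized exactly by ReLU layers whose width is bounded on each bounded time interval.

Only Step~2 can require many breakpoints; the other profiles have at most $2n$. The paths that we construct for Theorem~\ref{thm:values}(b,c) keep equal tokens together, so in those cases Step~1 replaces Step~2. For fixed $n$, any amplitude above $\max\{h,\frac12\op V\}$ in case (b), or above $\max\{h,k_0\}$ in case (c), therefore suffices with the ReLU activation and $\ell=\max\{3,\lceil(2n+1)/d\rceil\}$ neurons.
\end{remark}

\begin{remark}[Rate]\label{rem:rate}
Fix $n$ with $\kappa_n<k$ and suppose that $\P_{x_0}V\neq0$, which holds whenever $\operatorname{rank}V\geq2$. Then $x_0$ is an anchor, and we may take $z_1=x_0$ and continue the first stage forever. The rounds have bounded duration. Each multiplies the uncaptured volume by at most $1-\alpha_1$, and the distance of a captured input from $\mathbf x_0$ by at most $1/4$. Considering the inputs captured by time $t/2$, we obtain $C,c>0$ such that, outside a set of inputs of volume at most $Ce^{-ct}$, we have $\|X(s)-\mathbf x_0\|_\infty\leq Ce^{-cs}$ for all $s\geq t$.
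\end{remark}

\section{Proof of Theorem~\ref{thm:values}}\label{sec:values}

To bound $\rho_n$ we may now choose a different control for each token and each input. We consider the three setups in turn.

\subsection{Setup 1: arbitrary attention matrices}

If $V=0$, then $\rho_n=0$ by Lemma~\ref{lem:paths}(b). Otherwise, rescale time so that $\op V=1$. Put $\delta=1/(20(1+B))$, so that $C_0\delta\leq\frac12$, and let
\[
K=\{X\in M_n:\|x_{2j-1}-x_{2j}\|\geq\delta\text{ for }1\leq j\leq\lfloor n/2\rfloor\}.
\]
Every configuration is within $\delta$ of $K$: in each pair that is too close, move one token away from the other along a great circle. By Lemma~\ref{lem:paths}(c), applied to an uncontrolled trajectory, every $X$ is joined to $K$ at cost at most $\frac12$. Applying this to $-V$ and reversing time, some point of $K$ is joined to $\mathbf x_0$ at cost at most $\frac12$. Any two points of $K$ are joined by a path inside $K$, since each pair can be made antipodal and then rotated.

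On $K$ each pair satisfies $\|x_{2j-1}+x_{2j}\|\leq\sqrt{4-\delta^2}\leq2-\delta^2/4$. Since $\lfloor n/2\rfloor\geq n/3$, we get $\|\sum_jx_j\|\leq n(1-\delta^2/12)$. Every attention weight is at least $e^{-2B}/n$, so
\[
\|F_i(X)\|\leq\|m_i\|\leq\sum_j\Big(p_{ij}-\frac{e^{-2B}}n\Big)+\frac{e^{-2B}}n\Big\|\sum_jx_j\Big\|\leq1-\frac{e^{-2B}\delta^2}{12}.
\]
The right side exceeds $\frac12$. Moving slowly inside $K$, as in Lemma~\ref{lem:paths}(b), proves (a). \hfill\qed

\begin{remark}\label{rem:sharp}
The gap in (a) has to be exponentially small in $B$. Take $V=-I$, $\beta A=-BI$ and $n=2$, so that $h=0$. Along a path of cost $k$, the angle $\theta\in(0,\pi)$ between the tokens satisfies
\[
\dot\theta\geq\frac{2\sin\theta}{1+e^{-B(1-\cos\theta)}}-2k .
\]
An antipodal pair must cross $\theta=\pi/2$ to reach consensus, so $\kappa_2\geq1/(1+e^{-B})\geq1-e^{-B}$. For $B=0$ we have $\|F\|_\infty\leq\frac12$, and hence $\kappa_2=\frac12$. In particular, no formula in $V$ and $x_0$ alone can give the threshold in all cases.
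\end{remark}

\subsection{Setup 2: low-rank value matrices}

Let $E=\ker V\cap\ker V^\top$, and let $\Pi$ be the orthogonal projection onto $E^\perp$, so that $V=\Pi V\Pi$. Fix $k>\frac12\op V$ and $\varepsilon\in(0,\frac12)$. Given an input, choose unit vectors $q_i\in E$ with $x_i(0)\in\R_{\geq0}q_i+E^\perp$, making the same choice for equal tokens. Let
\[
\dot x_i=F_i(X)+\frac{k\,\P_{x_i}q_i}{\max\{\|\P_{x_i}q_i\|,\varepsilon\}} .
\]
This path has cost at most $k$, and $x_i$ stays in $\R q_i+E^\perp$. With $c_i=\ip{q_i}{x_i}$, we therefore have $\|\Pi x_i\|=\|\P_{x_i}q_i\|=\sqrt{1-c_i^2}$.

Put $c=\min_ic_i$ and $s=\sqrt{1-c^2}$. Initially $c\geq0$. Whenever $c\geq0$ and $s\geq\varepsilon$, we have $\|\Pi x_j\|\leq s$ for all $j$, and each minimizing index satisfies
\[
\dot c_i=ks-c\ip{\Pi x_i}{V\Pi m_i}\geq s\big(k-cs\op V\big)\geq\varepsilon\big(k-\tfrac12\op V\big)>0 .
\]
So after a finite time, $c_i\geq0$ and $\|\Pi x_i\|\leq\varepsilon$ for all $i$.

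Next move each $x_i$ along the shortest arc to $q_i$, and then within the unit sphere of $E$ to one fixed point $q$. That sphere is connected because $\dim E\geq2$. Along the way $\|F\|_\infty\leq\varepsilon\op V<k$, so Lemma~\ref{lem:paths}(b) applies. Thus every input is joined to $\mathbf q$ at cost at most $k$. The same construction for $-V$, started at $\mathbf x_0$ and then reversed, joins $\mathbf q$ to $\mathbf x_0$. Hence $\rho_n\leq\frac12\op V$.

For the rank-one statement, rescale so that $V=ee^\top$ with $\|e\|=1$, and choose the sign of $e$ so that $\ip e{x_0}\leq0$. Here $\dim E=d-1\geq2$ and $h=|\ip e{x_0}|\sqrt{1-\ip e{x_0}^2}\leq\frac12$. Along a path of cost $k<\frac12$, the function $c=\min_i\ip e{x_i}$ satisfies
\[
\dot c\geq(1-c^2)c-k\sqrt{1-c^2}
\]
almost everywhere. The right side is positive near $c=1/\sqrt2$. So a path from $\mathbf e$ never crosses this level and cannot reach $\mathbf x_0$. Thus $\rho_n\geq\frac12$, which proves (b). \hfill\qed

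\subsection{Setup 3: random Gaussian value matrices}

We use two properties of a Gaussian matrix: its powers grow slowly, and each $\lambda\in[-1,1]$ is an approximate eigenvalue of high multiplicity. Under these conditions a small constant bias gathers the tokens. The estimate~\eqref{eq:ratio} below is in the spirit of the hemisphere argument for $V=I$ in \citet{glpr}.

\begin{proposition}\label{prop:spectral}
For all $\eta\in(0,1)$ and $C\geq1$ there are $\delta,c_1>0$ and $m_0\geq2$ with the following property. Suppose that $m\geq m_0$ and that
\begin{enumerate}[label=(H\arabic*)]
\item $\op V\leq3$, and $\op{V^l}\leq C(1+\eta/4)^l$ for all $l\geq0$;
\item for every $\lambda\in[-1,1]$, at least $m$ singular values of $V-\lambda I$ are at most $\delta$.
\end{enumerate}
Then $\rho_n\leq11\eta$ for all $A,\beta,x_0,n$ with $\min\{\log n,B\}\leq c_1m$.
\end{proposition}

\begin{proof}
Choose $T\geq1$, and then $\delta$, $c_1$ and $m_0$, so that
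\begin{equation}\label{eq:constants}
\frac{10Ce^7}{\eta}e^{-\eta(T-1)/4}\leq\frac\eta4,\qquad
\delta=\frac\eta4e^{-10T},\qquad c_1=\frac{\delta^2}8,\qquad 4e^{-m_0\delta^2/4}\leq\eta .
\end{equation}
Fix an input $X(0)\in M_n$.

\medskip
\emph{Step 1: choosing a direction.} By (H2), $\|Vq-q\|\leq\delta$ on the unit sphere of some $m$-dimensional subspace. For $q$ on this sphere, define the seminorm
\[
N(x)=\sup_{l\geq0}6^{-l}|\ip q{V^lx}|,\qquad\text{so that}\quad N(Vx)\leq6N(x).
\]
If $q$ is uniform on this sphere and $\|v\|\leq1$, then $\Pr(|\ip qv|>s)\leq2e^{-ms^2/2}$ by the spherical cap bound \citep[Lemma~2.2]{ball}. Since $\op{V^l}\leq3^l$, each unit vector $x$ satisfies
\[
\Pr(N(x)>\delta)\leq\sum_{l\geq0}2e^{-m4^l\delta^2/2}\leq4e^{-m\delta^2/2}.
\]
Call token $i$ \emph{regular} if $N(x_i(0))\leq\delta$, and \emph{exceptional} otherwise. Fix $q$ so that the fraction of exceptional tokens is at most $4e^{-m\delta^2/2}$.

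If $\log n\leq c_1m$, the number of exceptional tokens is less than one, so there are none. If $B\leq c_1m$, every attention weight is at most $e^{2c_1m}/n$. In both cases, at every configuration and for every $i$,
\begin{equation}\label{eq:weight}
\sum_{j\text{ exceptional}}p_{ij}\leq4e^{-m\delta^2/4}\leq\eta .
\end{equation}

\emph{Step 2: gathering the regular tokens.} Let $\hat p_{ij}$ be the attention weights renormalized over the regular tokens. On $[0,T]$, let the regular tokens follow
\begin{equation}\label{eq:bias}
\dot x_i=\P_{x_i}\Big(V\sum_j\hat p_{ij}x_j+\eta q\Big)=V\sum_j\hat p_{ij}x_j+\eta q-\nu_ix_i,
\end{equation}
where $\nu_i=\ip{x_i}{V\sum_j\hat p_{ij}x_j+\eta q}$ satisfies $|\nu_i|\leq4$. Let the exceptional tokens follow $\dot x_i=F_i(X)$. By~\eqref{eq:weight}, $\|m_i-\sum_j\hat p_{ij}x_j\|\leq2\eta$, so the cost is at most $7\eta$. For the rest of this step, all indices are regular.

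Regard $\hat p_{ij}(t)$ and $\nu_i(t)$ as given, and solve the linear equations
\begin{align*}
\dot y_i&=V\sum_j\hat p_{ij}y_j-\nu_iy_i,& y_i(0)&=x_i(0),\\
\dot s_i&=\bar s_i+\eta-\nu_is_i,\qquad\bar s_i:=\sum_j\hat p_{ij}s_j,& s_i(0)&=0 .
\end{align*}
The second system has nonnegative off-diagonal coefficients and positive forcing, so $0\leq s_i\leq e^{5t}$. Moreover $\dot s_i\geq\eta-4s_i$, so $s_i\geq\eta/5$ for $t\geq1$. By~\eqref{eq:bias}, the remainder $\zeta_i=x_i-y_i-s_iq$ satisfies
\[
\dot\zeta_i=V\sum_j\hat p_{ij}\zeta_j-\nu_i\zeta_i+\bar s_i(Vq-q),\qquad\zeta_i(0)=0 .
\]
Gr\"onwall's inequality, applied to $\max_i\|\zeta_i\|$, $\max_iN(y_i)$ and $\max_i\|y_i\|$, gives on $[0,T]$
\[
\|\zeta_i\|\leq\delta e^{7t}\leq\tfrac\eta4,\qquad|\ip q{y_i}|\leq N(y_i)\leq\delta e^{10t}\leq\tfrac\eta4,\qquad\|y_i\|\leq e^{7t}.
\]
In particular $s_i=\ip q{x_i-y_i-\zeta_i}\leq2$.

Define the norm $|x|_*=\sup_{l\geq0}(1+\eta/4)^{-l}\|V^lx\|$. By (H1), $\|x\|\leq|x|_*\leq C\|x\|$ and $|Vx|_*\leq(1+\eta/4)|x|_*$. For $t\geq1$ put $r_i=y_i/s_i$. The terms with $\nu_i$ cancel in its derivative:
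\[
\dot r_i=\frac1{s_i}\Big(\sum_j\hat p_{ij}s_jVr_j-(\bar s_i+\eta)r_i\Big).
\]
Let $R=\max_i|r_i|_*$. At a maximizing index, using $s_i,\bar s_i\leq2$,
\begin{equation}\label{eq:ratio}
\frac{d}{dt}|r_i|_*\leq\frac{(1+\eta/4)\bar s_i-\bar s_i-\eta}{s_i}\,R\leq-\frac\eta4R .
\end{equation}
Since $R(1)\leq5Ce^7/\eta$, the choice of $T$ in~\eqref{eq:constants} gives $\|y_i(T)\|\leq2R(T)\leq\eta/4$. At time $T$ we thus have $\|x_i-s_iq\|\leq\eta/2$. This forces $|s_i-1|\leq\eta/2$, and so $\|x_i(T)-q\|\leq\eta$.

\medskip
\emph{Step 3: gathering all tokens.} Let $\theta_i$ be the angle between $x_i$ and $q$. Move every token to $q$ along a shortest arc with speed $\sin\theta_i+\eta$, and stop it on arrival. Use the same arc for equal tokens. This takes finite time, and $\|\dot x_i-\P_{x_i}q\|\leq\eta$. The regular tokens stay within $\eta$ of $q$, so~\eqref{eq:weight} gives $\|m_i-q\|\leq3\eta$ for all $i$. Hence
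\[
\|F_i(X)-\P_{x_i}q\|\leq\|Vm_i-q\|\leq9\eta+\delta\leq10\eta .
\]
We have joined $X(0)$ to $\mathbf q$ at cost at most $11\eta$.

\medskip
\emph{Step 4: moving the cluster to $x_0$.} Tokens in consensus behave as a single token, with drift $\P_xVx$. The hypotheses also hold for $-V$. So Steps~1--3 with $n=1$, followed by time reversal, join some unit vector $q'$ with $\|Vq'+q'\|\leq\delta$ to $x_0$ at cost at most $11\eta$. It remains to join $q$ to $q'$.

For $\lambda\in[-1,1]$, let $\mathcal O_\lambda=\{x\in\S^{d-1}:\|(V-\lambda I)x\|<\eta\}$. Let $E_\lambda$ be the span of the right singular vectors of $V-\lambda I$ with singular value less than $\eta$. Shrinking the component of $x$ orthogonal to $E_\lambda$ does not increase $\|(V-\lambda I)x\|^2-\eta^2\|x\|^2$. After normalization, this joins each point of $\mathcal O_\lambda$, inside $\mathcal O_\lambda$, to the unit sphere of $E_\lambda$. As $\dim E_\lambda\geq2$, the open set $\mathcal O_\lambda$ is connected.

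By (H2) and $\delta\leq\eta/4$, the sets $\mathcal O_\lambda$ and $\mathcal O_{\lambda'}$ meet when $|\lambda-\lambda'|\leq\eta/2$. Their union is therefore open and connected, and it contains $q$ and $q'$. On $\mathcal O_\lambda$ we have $\|\P_xVx\|=\|\P_x(V-\lambda I)x\|<\eta$. Lemma~\ref{lem:paths}(b) completes the proof.
\end{proof}

We apply the proposition with $\eta=k_0/11$. For $V$ with independent $\mathcal N(0,1/d)$ entries, the following facts are known as $d\to\infty$.
\begin{enumerate}[label=(R\arabic*)]
\item $\op V\to2$ in probability~\citep{geman}.
\item For fixed $l\geq1$ and $\varepsilon>0$, $\Pr(\op{V^l}\leq l+1+\varepsilon)\to1$~\citep{baiyin}.
\item For fixed $\lambda\in(-1,1)$, the empirical distribution of the singular values of $V-\lambda I$ converges weakly in probability to a deterministic law \citep[Corollary~4.10]{bc}. The support of this law contains $0$ \citep[Proposition~3.1]{byy}.
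\end{enumerate}

Choose $l_0$ with $l_0+2\leq(1+\eta/4)^{l_0}$. By (R1) and (R2), with probability tending to one, $\op V\leq3$ and $\op{V^{l_0}}\leq(1+\eta/4)^{l_0}$. Submultiplicativity then gives (H1) with $C=3^{l_0}$. Let $\delta,c_1,m_0$ be the corresponding constants.

Take a finite $\delta/2$-net of $[-1,1]$ contained in $(-1,1)$. By (R3) there is $c_2>0$ such that, with probability tending to one, $V-\lambda I$ has at least $c_2d$ singular values below $\delta/2$ at every point of the net. Singular values are $1$-Lipschitz in $\lambda$, so (H2) holds with $m=\lceil c_2d\rceil$. This proves the bound $\rho_n\leq k_0$, with $c=c_1c_2$.

Finally, if $x_0$ is independent of $V$, then $dh^2$ has the $\chi^2$ law with $d-1$ degrees of freedom, so $h\to1$ in probability. Since $k_0<1$, we get $\kappa_n=h$ with probability tending to one, and (R1) gives $h/\op V\to\frac12$. This proves (c). \hfill\qed

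\begin{remark}
If the target may depend on $V$, take $x_0$ to be a right singular vector for the least singular value. Then $h\leq\delta\leq k_0$ by (H2), so $\kappa_n\leq k_0$. In high dimension, a layer of any fixed positive amplitude can therefore synchronize almost all inputs of a Gaussian head, for parameters in the range of part (c).
\end{remark}

\paragraph{Limitations.}
The control of \citet{mau} is explicit, constant in depth and independent of $A$. It uses a single scalar unit and also covers $d=2$. Ours reaches the optimal amplitude and gives exact convergence, but it needs $d\geq3$, varies with depth, and depends on $A$. We bound its amplitude and not its weights, and the constants in Remark~\ref{rem:rate} are not explicit. The theorems describe what feed-forward layers can do, and make no claim about what training produces.

\section{Conclusion}

For $d\geq3$, the critical amplitude for steering almost all inputs of~\eqref{FSA} to $x_0$ is $\max\{\|\P_{x_0}Vx_0\|,\rho_n\}$. It is the same for one input-independent neuron as for a controller that acts on each token with full information. For two or more tokens it lies below $\op V$ outside an explicit exceptional case, and for Gaussian value matrices it is asymptotically half of $\op V$. We have not settled what happens at $k=\kappa_n$. It also remains open whether the threshold changes when the feed-forward weights must be the same at every depth.

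\end{document}
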